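# A central limit theorem for separable extended formulations

Claude

*Autonomous unpublished manuscript*

## Lift-and-project bounds under random objectives

**Abstract** Linearization-based solvers for convex mixed-integer nonlinear programs (MINLPs) break nonlinear constraints into low-dimensional pieces and add lift-and-project cuts in the extended space. We prove that the resulting bounds obey a central limit theorem. Let $K$ be a bounded projection of a set defined by $p$ convex constraints, each involving at most $k$ linear forms. Let the objective be a normalized sum of $m$ independent random vectors with a common covariance and subexponential marginals. Once $m$ exceeds a polynomial in $k\log(2p)$, the tail constant and $1/\epsilon$, the expected optimal value over $K$ equals that of a Gaussian objective, up to $\epsilon$ times the Gaussian width of $K$. The distributions are also close, and the dimension plays no role. Theorems of this type were known for sets with few constraints in the original space but, to our knowledge, not for their projections. As an application we give a 0–1 program with $n$ variables, one convex quartic constraint and a random objective, whose continuous relaxation closes almost all of the gap between the box bound and the optimum. Every bounded separable formulation chosen before the objective, with at most $p$ binary variables and $\ell$ rounds of cuts, closes almost none of it when $k(\ell+1)\log(2pk)\le n^{1/16}$. We also obtain a deterministic quasi-polynomial time approximation scheme for the expected value of a bounded linear program with a standard Gaussian objective.

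**Keywords** Extended formulations · Lift-and-project closure · Mixed-integer nonlinear programming · Central limit theorem

**Mathematics Subject Classification** 90C11 · 90C25 · 60F05

## 1 Introduction

This paper concerns the bounds that separable reformulations and lift-and-project cuts can deliver for convex mixed-integer nonlinear programs (MINLPs). We consider problems

$$
\begin{aligned} z_{\text{MINLP}}=\text{maximize}\quad & c^Tx\\ \text{subject to}\quad & g_j(x)\le 0\quad \forall j\in J,\\ & x\in P,\quad x_I\in\{0,1\}^{|I|},\end{aligned}\tag{MINLP}
$$

in which $P\subseteq\mathbb R^n$ is a polytope and the $g_j$ are convex and differentiable. Dropping integrality gives the nonlinear programming (NLP) relaxation, with value $z_{\text{NLP}}$.

When $g_j$ is a sum of simple convex terms, giving each term its own variable makes outer approximation far more efficient [13,27]. Kılınç, Linderoth and Luedtke [15] found that this step also strengthens lift-and-project cuts [3,26]. On their separable test instances, it raised the share of the gap closed by rank one cuts from 23.3% to 81.0%. Bodur, Dash and Günlük [5] study the same effect for linear formulations. Separability can often be created where it is not visible. A Cholesky factorization does this for convex quadratics [15], and conic modeling does it for a wide range of benchmark problems [18].

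We ask what this approach can achieve when all possible reformulations are allowed. Say that a set has a *$(p,k)$-formulation* if it is a projection of a set defined by linear equations and $p$ arbitrary convex constraints, each involving at most $k$ linear forms. This covers linear and second-order cone formulations, the separable formulations above, and their lift-and-project closures of low rank.

The known limits on such formulations concern particular sets. The second-order cone has small lifted polyhedral approximations [4], while certain spectrahedra do not [6]. Fawzi [10] proved lower bounds for approximating the semidefinite cone, and Song and Parrilo [25] extended them to small semidefinite blocks. Lower bounds for constraint satisfaction problems appear in [7,17].

We prove a law that holds for every bounded set $K$ with a small formulation. Write $z_K(c)=\sup_{x\in K}c^Tx$. Let $X_1,\dots,X_m$ be independent and centered, with a common covariance and with one-dimensional marginals that are subexponential with constant $B$. Let $S=m^{-1/2}\sum_iX_i$, and let $G$ be the centered Gaussian vector with the same covariance. Theorem 2 implies that, for every $\mu$ and every $\epsilon\in(0,1/2]$,

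$$
|\mathbb E z_K(\mu+S)-\mathbb E z_K(\mu+G)|\le 2\epsilon\,\mathbb E z_K(G)\quad\text{if}\quad m\ge C\Big(\frac B\epsilon\Big)^6\Big(k\log\frac{2pk}\epsilon\Big)^7 .
$$

It also compares the two distributions. The coordinates of each $X_i$ may be highly dependent. For example, $S$ may be an $N\times N$ matrix whose rank is polylogarithmic in $N$. No linear formulation of polynomial size can then tell $S$ from a full-rank Gaussian matrix by a constant factor in its expected bound.

The closest results in probability are those of Chernozhukov, Chetverikov and Kato [8]. They treat polytopes with few facets and intersections of convex sets that each involve few coordinates, and they obtain the same exponents 6 and 7. Related invariance principles appear in [12,23]. For sets described in the original space, [8] uses a finer metric and weaker moment assumptions than we do, and its rate has since been improved [9]. These results do not allow projection, which can increase the number of facets exponentially.

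Our theorem has two consequences for cutting planes. First, under its hypotheses, the expected improvement from a low-rank closure is determined by the mean and covariance of the objective, up to a small multiple of the Gaussian width. Second, a constraint that keeps a not too small fraction of the 0–1 points has almost no effect on the bound of any small separable formulation, for centered isotropic objectives of this kind. We use this to construct a convex quartic MINLP on which the NLP relaxation closes asymptotically 100% of the gap left by the variable bounds, while separable formulations with cuts close asymptotically 0%. The formulation must be fixed before the objective is drawn, but the cuts may depend on the objective.

A further consequence is algorithmic. We construct a quasi-polynomial list of objectives that reproduces Gaussian expectations for all bounded linear programs of a given size. Meka [20] gave a deterministic polynomial time approximation scheme for this expectation when the polytope is given by its vertices. Our scheme needs only its inequalities.

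The proof converts dual certificates for $G$ into dual certificates for $S$. Applying hypercontractivity to the factors of a slack matrix is an idea from [10], which builds on [16]. Linear functionals that are almost nonnegative on such factors are central to [7,17]. We exchange summands one at a time by Lindeberg's method, as in [21], and, like Kane [14], we monitor the derivatives of a polynomial relative to its value during the exchange. The new ingredient is Theorem 1, which shows that a multilinear transfer operator preserves nonnegativity up to an exponentially small error.

Section 2 collects background. Section 3 describes a simple way to transfer certificates and shows that it fails. Section 4 gives the operator that works, and Sect. 5 derives the central limit theorem. The applications are in Sect. 6, and Sect. 7 concludes.

*Notation* We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm of vectors, matrices and tensors. For a random variable $Y$, $\|Y\|_r=(\mathbb E|Y|^r)^{1/r}$ and $Y^-=\max\{-Y,0\}$. The constants $C,C_0,C_1$, and those implicit in $O(\cdot)$, are absolute. The value of $C$ may differ between statements.

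## 2 Background

### 2.1 Separable extended formulations

For positive integers $p$ and $k$, a *$(p,k)$-system* is a set

$$
Q=\{y\in\mathcal A\mid T_j(y)\in E_j,\ j=1,\dots,p\},\tag{1}
$$

where $\mathcal A$ is an affine subspace of a Euclidean space, each $T_j:\mathcal A\to\mathbb R^k$ is affine, and each *block* $E_j\subseteq\mathbb R^k$ is convex. A set $K$ has a *$(p,k)$-formulation* if $K=\pi(Q)$ for such a $Q$ and an affine map $\pi$. A linear inequality is one block. So is a constraint $h(x)\le y_j$ in which $h$ is a convex function of $k-1$ linear forms.

Part (a) of the next lemma is a version of the factorization theorems of [11,28].

**Lemma 1** *Let $K\neq\emptyset$ have a $(p,k)$-formulation.*

*(a) Take finitely many points $x\in K$ and finitely many affine functions $h$ that are nonnegative on $K$. The matrix $(h(x))_{h,x}$ is a sum of $p$ nonnegative matrices of rank at most $k+1$.*

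*(b) If $K$ is bounded, then $\dim K\le pk$.*

*Proof* (a) Lift each chosen $x$ to a point $y_x\in Q$, and replace $E_j$ by the polytope $E_j'=\operatorname{conv}\{T_j(y_x)\}_x$. This turns (1) into a polyhedron inside $Q$ that contains every $y_x$. By the affine Farkas lemma, $h\circ\pi=\sum_j\beta_{h,j}\circ T_j$ on $\mathcal A$, where $\beta_{h,j}$ is affine on $\mathbb R^k$ and nonnegative on $E_j'$. The matrices $(\beta_{h,j}(T_j(y_x)))_{h,x}$ have the required properties.

(b) Let $T=(T_1,\dots,T_p)$. A fiber of $T$ that meets $Q$ lies in $Q$, so boundedness of $K$ forces $\pi$ to be constant on it. The fibers are parallel. Hence $\pi$ factors through $T$, whose range has dimension at most $pk$. □

### 2.2 Hermite expansions

The facts in this subsection are standard [22]. Let $G$ be standard Gaussian in $\mathbb R^\nu$. The symmetric Hermite tensors $H_j(y)$ are defined by

$$
e^{\langle a,y\rangle-|a|^2/2}=\sum_{j\ge0}\langle a^{\otimes j},H_j(y)\rangle/j!.\tag{2}
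$$

Tensors of different orders are orthogonal in $L^2$, and $\mathbb E\langle M,H_j(G)\rangle^2=j!\,|M|^2$ for symmetric $M$. A function $s$ with $\mathbb Es(G)^2<\infty$ has coefficients $s_j=\mathbb E[s(G)H_j(G)]$, and

$$
s=\sum_j\langle s_j,H_j\rangle/j!,\qquad \mathbb Es(G)^2=\sum_j|s_j|^2/j!.
$$

If $G'$ is an independent copy of $G$ and $0<\rho<1$, then for every $l\ge0$,

$$
(1-\rho^2)^{-l/2}\,\mathbb E\Big[s\big(\rho G+\sqrt{1-\rho^2}\,G'\big)H_l(G')\,\Big|\,G\Big]=\sum_{j\ge l}\frac{\rho^{j-l}}{(j-l)!}\langle s_j,H_{j-l}(G)\rangle .\tag{3}
$$

The bracket on the right contracts $j-l$ indices. The identity is immediate for the functions in (2), whose span is dense, and both sides are $L^2$-continuous in $s$.

We use hypercontractivity in the following form. If $Y$ is a polynomial of degree at most $j$ in independent standard Gaussians, or in independent uniform signs, then

$$
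\|Y\|_r\le(r-1)^{j/2}\|Y\|_2\qquad(r\ge2).\tag{4}
$$

By the triangle inequality in $L^{r/2}$, a bound $\|Y\|_r\le\beta\|Y\|_2$ that holds for every coordinate of a random vector also holds for its Euclidean norm.

## 3 A simple strategy for transferring dual certificates

In this section and the next, $X_1,\dots,X_m$ are independent random vectors in $\mathbb R^\nu$ with mean zero and identity covariance. We put $S=m^{-1/2}\sum_iX_i$ and fix $\rho=1-\eta$ with $0<\eta\le1/2$.

Consider a nonempty polytope $K=\{x\mid Ax\le b\}$. Optimal dual multipliers $s(G)\ge0$ satisfy $A^Ts(G)=G$ and $b^Ts(G)=z_K(G)$. Suppose that a linear operator $L$ turns functions of $G$ into functions of $X_1,\dots,X_m$, and that

1. $L$ sends each affine function $h$ to $h(\rho S)$,
2. $L$ preserves expectations, and
3. $L$ preserves nonnegativity.

Then $Ls$ is dual feasible for the objective $\rho S$, and so

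$$
\rho\,\mathbb Ez_K(S)\le b^T\,\mathbb E Ls=\mathbb Ez_K(G).\tag{5}
$$

The obvious candidate adds Gaussian noise to $\rho S$ and averages: $s\mapsto\mathbb E[s(\rho S+\sqrt{1-\rho^2}\,G)\mid S]$. It has the first and third properties, but it can violate the second badly.

*Example 1* Let $\nu=N^2$ and $X_i=u_iv_i^T$, where all $u_i,v_i$ are independent and uniform in $\{-1,1\}^N$. These matrices have mean zero and identity covariance. Consider the Schatten norm

$$
\sigma(Y)=\big(\operatorname{tr}\,(Y^TY)^2\big)^{1/4}.
$$

Expanding the trace gives $\mathbb E\sigma(G)^4\le3N^3$. On the other hand, $S$ has rank at most $m$, so $\sigma(S)\ge m^{-1/4}|S|$. Each entry of $S$ has second moment 1 and fourth moment at most 3, so its mean absolute value is at least $1/\sqrt3$. Hence $\mathbb E|S|\ge N/\sqrt3$.

By Jensen's inequality, the candidate operator maps $\sigma$ to a function with mean at least $\rho m^{-1/4}N/\sqrt3$. When $m=o(N)$, this is of larger order than $\mathbb E\sigma(G)$. The contrast between rank one and independent signs in Schatten norms is classical [24].

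Since $\sigma$ is a support function, the example shows that (5) is false for general convex bodies, and hence for polytopes with very many facets. No operator can have all three properties exactly. We keep the first two and allow the third to fail by an amount small enough to be summed over all the constraints of a formulation.

## 4 A transfer operator that nearly preserves nonnegativity

Put $t=\rho/\sqrt m$. For $s$ with Hermite coefficients $s_j$, define

$$
Ls=\sum_{\Gamma\subseteq\{1,\dots,m\}}t^{|\Gamma|}\Big\langle s_{|\Gamma|},\bigotimes_{i\in\Gamma}X_i\Big\rangle .\tag{6}
$$

We apply $L$ to vector-valued functions coordinatewise.

**Lemma 2** *The operator $L$ is linear and sends each affine $h$ to $h(\rho S)$. Moreover,*

$$
\mathbb ELs=\mathbb Es(G),\qquad \mathbb E[S\,Ls]=\rho\,\mathbb E[G\,s(G)],\qquad \mathbb E(Ls)^2\le\sum_j\rho^{2j}\frac{|s_j|^2}{j!}\le\mathbb Es(G)^2 .
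$$

*Proof* The terms of (6) are orthogonal, and a term with $|\Gamma|=j$ has second moment $t^{2j}|s_j|^2$. The inequality follows from $\binom mjt^{2j}\le\rho^{2j}/j!$. The other claims involve only the terms with $|\Gamma|\le1$, whose sum is $s_0+\rho\langle s_1,S\rangle$. □

**Theorem 1** *There is a constant $C_0\ge256$ with the following property. Let $q\ge1$ be an integer and $B\ge1$. Suppose that*

$$
\|\langle a,X_i\rangle\|_r\le Br|a|\quad\text{for all } a,\ i \text{ and } 2\le r\le8q,\qquad m\ge C_0(B/\eta)^6q^7 .\tag{7}
$$

*Then every measurable $s:\mathbb R^\nu\to[0,1]$ satisfies $\mathbb E(Ls)^-\le11e^{-q}$.*

*Proof* We interpolate between the Gaussian noise operator and $L$ inside a space of polynomials. At the Gaussian end, the value of the polynomial at the origin dominates its derivatives. We show that the value stays positive, with overwhelming probability, when the summands are exchanged.

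*Step 1: The interpolation.* Set

$$
D=\lceil28q/\eta\rceil,\qquad \Lambda=(16D/\eta)^{1/2}\le22\sqrt q/\eta,\qquad \lambda=8q .
$$

Give the space $\mathcal P$ of polynomials of degree at most $D$ on $\mathbb R^\nu$ the Euclidean norm

$$
|V|_\Lambda^2=\sum_{l=0}^D\Lambda^{-2l}|\nabla^lV(0)|^2 .
$$

The constant polynomial 1 is a unit vector, and its inner product with $V$ is $V(0)$. Shifting the index $l$ shows that

$$
\sum_{a_1,\dots,a_j}|\partial_{a_1}\cdots\partial_{a_j}V|_\Lambda^2\le\Lambda^{2j}|V|_\Lambda^2 .\tag{8}
$$

Let $G_1,\dots,G_m$ be standard Gaussian vectors, independent of each other and of the $X_i$, and put $G=m^{-1/2}\sum_iG_i$. Define operators on $\mathcal P$ by

$$
A_i=1+t\langle X_i,\nabla\rangle,\qquad A_i'=e^{t\langle G_i,\nabla\rangle-t^2\langle\nabla,\nabla\rangle/2}=\sum_{j\le D}\frac{t^j}{j!}\langle H_j(G_i),\nabla^j\rangle .
$$

They commute. They are also invertible, since each is the identity plus a nilpotent operator. Let

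$$
F(y)=e^{-q}+\sum_{j\le D}\langle s_j,y^{\otimes j}\rangle/j!,\qquad V_i=A_1\cdots A_iA_{i+1}'\cdots A_m'F .
$$

As $F(0)>0$, every $V_i$ is nonzero. For $V\ne0$ define

$$
\psi(V)=V(0)/|V|_\Lambda\in[-1,1],\qquad \Phi(V)=e^{-\lambda\psi(V)} .
$$

*Step 2: The Gaussian end.* We claim that

$$
\mathbb E\Phi(V_0)\le17e^{-4q}.\tag{9}
$$

Let $\Theta_l$ denote the random tensor (3). Define $V^*\in\mathcal P$ by $V^*(0)=e^{-q}+\Theta_0$ and $\nabla^lV^*(0)=\Theta_l$ for $1\le l\le D$. The product of all the $A_i'$ is $e^{\rho\langle G,\nabla\rangle-\rho^2\langle\nabla,\nabla\rangle/2}$. Thus $V_0$ is obtained from $V^*$ by deleting the terms with $j>D$ in (3). Using orthogonality and $l!\le D^l$,

$$
\begin{aligned}\mathbb E|V^*-V_0|_\Lambda^2&=\sum_{j>D}\frac{|s_j|^2}{j!}\sum_{l\le D}\binom jl\frac{l!}{\Lambda^{2l}}\rho^{2(j-l)}\\&\le\sum_{j>D}\frac{|s_j|^2}{j!}\Big(\rho^2+\frac D{\Lambda^2}\Big)^j\le(1-\eta/2)^D\le e^{-14q}.\end{aligned}\tag{10}
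$$

Next fix $G$. The function $\tilde s(G')=s(\rho G+\sqrt{1-\rho^2}\,G')$ takes values in $[0,1]$ and has mean $\Theta_0$. Its Hermite coefficients satisfy $|\tilde s_l|^2=\mathbb E[\tilde s\,\langle\tilde s_l,H_l\rangle]$. Hölder's inequality and (4) therefore give

$$
|\tilde s_l|\le\Theta_0^{1-1/r}(r-1)^{l/2}\sqrt{l!}\qquad(r\ge2).
$$

For $1\le l\le D$ choose $r=1+D/l$. Then $(r-1)^l\,l!\le D^l$. Since $V^*(0)\ge\max\{\Theta_0,e^{-q}\}$, we also have $\Theta_0^{1-1/r}\le e^{ql/D}V^*(0)\le2^lV^*(0)$. With $1-\rho^2\ge\eta$, this yields

$$
|\Theta_l|^2\le(4D/\eta)^lV^*(0)^2=(\Lambda^2/4)^lV^*(0)^2 .
$$

Summing over $l$ gives $|V^*|_\Lambda\le(2/\sqrt3)V^*(0)$.

If $|V^*-V_0|_\Lambda\le e^{-q}/4$, which is at most $V^*(0)/4$, it follows that

$$
\psi(V_0)\ge\frac{3/4}{2/\sqrt3+1/4}>\frac12 .
$$

By (10), the complementary event has probability at most $16e^{-12q}$, and on it $\Phi(V_0)\le e^{8q}$. This proves (9).

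*Step 3: Exchanging one summand.* Put $\theta=B\Lambda/\sqrt m$ and $\kappa=\lambda\theta$. By (7),

$$
\kappa\le176/\sqrt{C_0},\qquad m\kappa^3\le176^3q/\sqrt{C_0}.\tag{11}
$$

We may thus assume $\kappa\le1/30$. We claim that

$$
\mathbb E\Phi(V_i)\le(1+O(\kappa^3))\,\mathbb E\Phi(V_{i-1}).\tag{12}
$$

Condition on all the random vectors except $X_i$ and $G_i$. Then $V_i=A_iV$ and $V_{i-1}=A_i'V$ for a fixed $V\neq0$. As $\Phi$ is invariant under positive scaling, we may take $|V|_\Lambda=1$. Write $A_iV=V+U$ and $A_i'V=V+U'$, where

$$
U=t\langle X_i,\nabla\rangle V,\qquad U'=\sum_{j\ge1}U_j',\qquad U_j'=\frac{t^j}{j!}\langle H_j(G_i),\nabla^j\rangle V .
$$

All these increments are centered. The $U_j'$ are mutually uncorrelated, and $U$ and $U_1'$ have the same covariance. By (8), $\mathbb E|U|_\Lambda^2\le(t\Lambda)^2$ and $\mathbb E|U_j'|_\Lambda^2\le\theta^{2j}$. Applying (7) and (4) in orthonormal coordinates of $\mathcal P$ gives, for $2\le r\le\lambda$,

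$$
\big\||U|_\Lambda\big\|_r\le r\theta,\qquad \big\||U'|_\Lambda\big\|_r\le\sum_{j\ge1}(\sqrt r\,\theta)^j\le2r\theta .\tag{13}
$$

Let $\Delta=\psi(V+U)-\psi(V)$. Then $|\Delta|\le\min\{2,2|U|_\Lambda\}$, so $\|\Delta\|_r\le4r\theta$ for $2\le r\le\lambda$. For $r>\lambda$ we use $\mathbb E|\Delta|^r\le2^{r-\lambda}(4\kappa)^\lambda$. Together these give

$$
\sum_{r\ge3}\frac{\lambda^r\,\mathbb E|\Delta|^r}{r!}\le\sum_{r=3}^\lambda(4e\kappa)^r+(2e^2\kappa)^\lambda=O(\kappa^3).\tag{14}
$$

The function $\psi$ is a unit linear form divided by a Euclidean norm. Outside the ball of radius $1/2$, its first three derivatives are therefore bounded in operator norm by an absolute constant. Writing $\psi'$ and $\psi''$ for the derivatives at $V$, we have

$$
\Delta=\psi'(U)+\tfrac12\psi''(U,U)+O(|U|_\Lambda^3),\qquad \Delta^2=\psi'(U)^2+O(|U|_\Lambda^3).
$$

For $|U|_\Lambda\le1/2$ this is Taylor's theorem, and otherwise every term is $O(|U|_\Lambda^3)$. With (13) and (14) we obtain

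$$
\mathbb Ee^{-\lambda\Delta}=1-\frac\lambda2\,\mathbb E\psi''(U,U)+\frac{\lambda^2}2\,\mathbb E\psi'(U)^2+O(\kappa^3).\tag{15}
$$

The same estimates prove (15) for $U'$ and $\Delta'=\psi(V+U')-\psi(V)$. In that formula, replacing $U'$ by $U_1'$ changes the right side by $O(\lambda^2\theta^4)=O(\kappa^3)$. Hence $\mathbb Ee^{-\lambda\Delta}$ and $\mathbb Ee^{-\lambda\Delta'}$ differ by $O(\kappa^3)$. The latter is at least $1-\lambda\mathbb E|\Delta'|\ge1-8\kappa\ge1/2$, so their ratio is $1+O(\kappa^3)$. Multiplying by $\Phi(V)$ and removing the conditioning proves (12).

*Step 4: Conclusion.* Choose $C_0$ so large that, by (11), the product of the $m$ factors in (12) is at most $e^{2q}$. Then (9) gives

$$
\mathbb P(V_m(0)\le0)\le\mathbb E\Phi(V_m)\le17e^{-2q}.
$$

Split the Hermite expansion as $s=s^{\le D}+s^{>D}$. Expanding the product of the $A_i$ shows that $V_m(0)=e^{-q}+Ls^{\le D}$. By Lemma 2, $\|V_m(0)\|_2\le2$ and $\|Ls^{>D}\|_2\le\rho^D\le e^{-q}$. The Cauchy–Schwarz inequality now yields

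$$
\mathbb E(Ls)^-\le\mathbb EV_m(0)^-+2e^{-q}\le(2\sqrt{17}+2)e^{-q}\le11e^{-q}.\qquad\square
$$

*Example 2 (Example 1, continued.)* By (4), the matrices $u_iv_i^T$ satisfy the moment condition in (7) with $B=1$ for every $r\ge2$. The function $L\sigma$ has mean $\mathbb E\sigma(G)=O(N^{3/4})$, so the low rank of $S$ no longer shows. The loss of exact nonnegativity can be seen on the exponential (2), which $L$ sends to $\prod_i(1+t\langle a,X_i\rangle)$. This product can be negative, but only rarely when $t|a|$ is small.

## 5 The central limit theorem for extended formulations

We now allow a general covariance. Let $X_1,\dots,X_m$ be independent centered random vectors in $\mathbb R^n$ with a common covariance matrix $\Sigma$. Let $S=m^{-1/2}\sum_iX_i$ and $G\sim N(0,\Sigma)$. The tail assumption is that, for some $B\ge1$,

$$
\|a^TX_i\|_r\le Br\,(a^T\Sigma a)^{1/2}\qquad\text{for all }a\in\mathbb R^n\text{ and all }i.\tag{16}
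$$

Centered log-concave vectors, for instance, satisfy (16) for all $r\ge2$ with an absolute constant $B$.

**Theorem 2** *There is a constant $C$ with the following property. Let $K\subseteq\mathbb R^n$ be nonempty and bounded, with a $(p,k)$-formulation. Let $0<\epsilon\le1/2$, and put*

$$
d=k\log(2pk/\epsilon),\qquad W=\mathbb E\sup_{x\in K}|G^Tx| .
$$

*If (16) holds for $2\le r\le Cd$ and $m\ge C(B/\epsilon)^6d^7$, then for all $\mu\in\mathbb R^n$ and $\alpha\in\mathbb R$,*

$$
\big|\mathbb E\max\{z_K(\mu+S),\alpha\}-\mathbb E\max\{z_K(\mu+G),\alpha\}\big|\le\epsilon W .
$$

The proof uses two lemmas, both in the setting of Sect. 4 and under assumption (7). The first makes Theorem 1 uniform over the functions that arise from a formulation.

**Lemma 3** *Let $\mathcal S_1,\dots,\mathcal S_p$ be spaces of bounded measurable functions on $\mathbb R^\nu$, each of dimension at most $k$. Let $\mathcal F$ be a finite family of functions $s\le1$ of the form $s=s^1+\dots+s^p$ with $0\le s^j\in\mathcal S_j$. Then, for $0<\gamma\le1$,*

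$$
\mathbb E\max_{s\in\mathcal F}(Ls)^-\le p\big(11(3/\gamma)^ke^{-q}+\gamma\sqrt k\big).
$$

*Proof* Fix $j$. The functions $s^j$ take values in $[0,1]$. By the usual volume bound, some $(3/\gamma)^k$ or fewer of them form a $\gamma$-net for all of them in the supremum norm. By Theorem 1, the expected maximum of $(Ls^j)^-$ over this net is at most $11(3/\gamma)^ke^{-q}$.

Let $\{b_i\}$ be an orthonormal basis of the image of $\mathcal S_j$ in Gaussian $L^2$. Every $b\in\mathcal S_j$ with $\sup|b|\le\gamma$ satisfies $|Lb|\le\gamma(\sum_i(Lb_i)^2)^{1/2}$. By Lemma 2, this bound has mean at most $\gamma\sqrt k$. Add the two estimates and sum over $j$. □

Let $\mathcal H$ be a family of affine functions on $\mathbb R^\nu$ whose gradients have norm at most 1, and suppose that $f=\sup_{h\in\mathcal H}h$ is finite. Call $f$ *$(p,k)$-decomposable* if every finite submatrix of $(f(\xi)-h(\xi))_{\xi,h}$ is a sum of $p$ nonnegative matrices of rank at most $k$.

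**Lemma 4** *There is a constant $C_1$ such that, if $f$ is $(p,k)$-decomposable, $0<\delta\le1/2$ and $q\ge C_1k\log(2pk\nu/\delta)$, then*

$$
\mathbb Ef(\rho S)\le\mathbb Ef(G)+6\delta,\qquad \mathbb Ef(\rho G)\le\mathbb Ef(S)+6\delta .
$$

*Proof* Each coordinate of $S$ has fourth moment at most $3+256B^4/m\le4$. Hence $\mathbb E|Y|^4\le4\nu^2$ for $Y\in\{S,\rho S,G,\rho G\}$. Put $R=3\nu/\delta$, and let $Z$ be a finite $\delta/2$-net of the ball of radius $R$ with $0\in Z$. Let $\varphi$ map each point of the ball to a nearest point of $Z$, and every other point to 0. For each of the four vectors $Y$,

$$
\mathbb E|\varphi(Y)-Y|^2\le\delta^2/4+4\nu^2/R^2\le\delta^2 .\tag{17}
$$

For $\zeta\in Z$ choose $h_\zeta\in\mathcal H$ with $h_\zeta(\zeta)\ge f(\zeta)-\delta$. Since $f$ and $h_\zeta$ are 1-Lipschitz,

$$
0\le M(\xi,\zeta):=f(\xi)-h_\zeta(\xi)\le\delta+2|\xi-\zeta|\qquad(\xi\in\mathbb R^\nu).\tag{18}
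$$

On $Z\times Z$, the matrix $M$ has entries at most $5R$ and is a sum of $p$ nonnegative matrices of rank at most $k$. After division by $5R$, Lemma 3 therefore applies to each of the families

$$
s_\zeta(y)=M(\varphi(y),\zeta)\quad(\zeta\in Z),\qquad s'_\xi(y)=M(\xi,\varphi(\rho y))\quad(\xi\in Z).
$$

Taking $\gamma=\delta/(10Rp\sqrt k)$ and $C_1$ large enough, we get

$$
\mathbb E\max_\zeta(Ls_\zeta)^-\le\delta,\qquad \mathbb E\max_\xi(Ls_\xi')^-\le\delta .\tag{19}
$$

*First inequality.* By linearity, $Ls_\zeta=L(f\circ\varphi)-h_\zeta(L\varphi)$. Lemma 2 and (17) give $\mathbb E|L\varphi-\rho S|\le\delta$. Now choose $\zeta=\varphi(\rho S)$, which is allowed because (19) is uniform in $\zeta$. Then

$$
\mathbb Ef(\rho S)\le\mathbb Eh_\zeta(\rho S)+3\delta\le\mathbb Eh_\zeta(L\varphi)+4\delta\le\mathbb Ef(\varphi(G))+5\delta\le\mathbb Ef(G)+6\delta .
$$

*Second inequality.* Write $h_{\varphi(\rho y)}(\xi)=\langle w(y),\xi\rangle+b(y)$, so that $Ls_\xi'=f(\xi)-\langle Lw,\xi\rangle-Lb$. By Lemma 2, $\mathbb E|Lw|^2\le1$. Choosing $\xi=\varphi(S)$ and using (17) and (19),

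$$
\mathbb Ef(S)\ge\mathbb E[\langle Lw,\varphi(S)\rangle+Lb]-2\delta\ge\mathbb E[\langle Lw,S\rangle+Lb]-3\delta .
$$

By Lemma 2, the last expectation equals $\mathbb E[\langle w(G),\rho G\rangle+b(G)]=\mathbb Eh_{\varphi(\rho G)}(\rho G)$. By (17) and (18), this is at least $\mathbb Ef(\rho G)-3\delta$. □

*Proof of Theorem 2* Let $\nu$ be the rank of the form $x^T\Sigma x$ on the linear span of $K$. By Lemma 1(b), $\nu\le pk+1$. If $\nu=0$, both optimal values equal $z_K(\mu)$ almost surely.

Otherwise choose $\Sigma$-orthonormal vectors $x^1,\dots,x^\nu$ in this span. Put $\bar X_i=(X_i^Tx^l)_{l\le\nu}$, and define $\bar S$ and $\bar G$ in the same way. The $\bar X_i$ have identity covariance and inherit (16), and $\bar G$ is standard Gaussian. With $w(x)=(x^T\Sigma x^l)_{l\le\nu}$, we have almost surely

$$
S^Tx=\langle w(x),\bar S\rangle,\qquad G^Tx=\langle w(x),\bar G\rangle\qquad\text{for all }x\in K .
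$$

After scaling $K$ and $\alpha$, we may assume $\sup_{x\in K}|w(x)|=1$. Then $W\ge\sqrt{2/\pi}$.

Let $f_0(\xi)=\sup_{x\in K}(\mu^Tx+\langle w(x),\xi\rangle)$ and $f=\max\{f_0,\alpha\}$. The affine functions defining $f$ are indexed by $x\in K$, together with the constant $\alpha$. In the column indexed by $x$, split the slack as

$$
[f(\xi)-f_0(\xi)]+[f_0(\xi)-\mu^Tx-\langle w(x),\xi\rangle].
$$

Lemma 1(a) applies to the second bracket. The first bracket, together with the column of $\alpha$, forms a nonnegative matrix of rank at most 2. Thus $f$ is $(p+1,k+1)$-decomposable, and so is $\xi\mapsto\rho f(\xi/\rho)$.

Apply Lemma 4 to these two functions with $\eta=\epsilon/4$ and $\delta=\epsilon/40$. We can take $q=O(d)$, so (7) holds if $C$ is large enough. Since $|f(\xi)-f(\xi')|\le\sup_{x\in K}|\langle w(x),\xi-\xi'\rangle|$, we obtain

$$
\begin{aligned}\mathbb Ef(\bar S)&\ge\mathbb Ef(\rho\bar G)-6\delta\ge\mathbb Ef(\bar G)-\eta W-6\delta,\\ \mathbb Ef(\bar S)&\le\mathbb Ef(\bar G/\rho)+12\delta\le\mathbb Ef(\bar G)+2\eta W+12\delta .\end{aligned}
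$$

Finally, $2\eta W+12\delta\le\epsilon W$. □

**Corollary 1** *Under the hypotheses of Theorem 2,*

$$
|\mathbb Ez_K(\mu+S)-\mathbb Ez_K(\mu+G)|\le2\epsilon\,\mathbb Ez_K(G).\tag{20}
$$

*Moreover, for every $\alpha$,*

$$
\mathbb P\big(z_K(\mu+G)\le\alpha\big)\le\mathbb P\big(z_K(\mu+S)\le\alpha+\sqrt\epsilon\,W\big)+2\sqrt\epsilon,
$$

*and the same holds with $S$ and $G$ exchanged.*

*Proof* Both sides of (20) are invariant under translation of $K$, so for this claim we may assume $0\in K$. Then $W\le2\mathbb Ez_K(G)$, and we let $\alpha\to-\infty$ in Theorem 2.

For the second claim we may assume $W>0$. Put $\beta=\sqrt\epsilon\,W$. The function $(\max\{z,\alpha+\beta\}-\max\{z,\alpha\})/\beta$ lies between the indicators of $z\le\alpha$ and $z\le\alpha+\beta$. Apply Theorem 2 to both maxima. □

The number of summands must grow at least like $\log p$. To see this, let $K$ be the $\ell_1$ ball, which has a $(2n+1,1)$-formulation, and let the $X_i$ have independent Laplace coordinates of variance one. By Jensen's inequality, $\mathbb Ez_K(S)\ge\mathbb Ez_K(X_1)/\sqrt m$, which is of order $\log n/\sqrt m$. The Gaussian value is of order $\sqrt{\log n}$.

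## 6 Applications

### 6.1 The strength of lift-and-project closures

Let $Q$ be a nonempty bounded $(p,k)$-system whose coordinates include the original variables $x$. Designate a nonempty set $I$ of at most $p$ coordinates as binary, with $0\le y_i\le1$ on $Q$ for $i\in I$. Auxiliary binary variables are allowed. The lift-and-project closure is

$$
\mathcal C(Q)=\bigcap_{i\in I}\operatorname{conv}\big((Q\cap\{y_i=0\})\cup(Q\cap\{y_i=1\})\big).
$$

Let $K_\ell$ be the projection onto $x$ of the $\ell$th iterate $\mathcal C^\ell(Q)$. No selection of lift-and-project cuts of rank at most $\ell$ gives a better bound than $z_{K_\ell}$.

**Lemma 5** *The set $K_\ell$ has a $((2p)^\ell p,\,k+1)$-formulation.*

*Proof* This is the disjunctive construction of [2,26]. For a convex set $E$, write $\hat E=\{(\tau y,\tau)\mid y\in E,\ \tau>0\}\cup\{0\}$. Homogenize $\mathcal A$ and the $T_j$ in (1), and replace $E_j$ by $\hat E_j$. The resulting $(p,k+1)$-system equals $\hat Q$. Indeed, a solution with $\tau=0$ is a direction of $\mathcal A$ along which every $T_j$ is constant, and it vanishes because $Q$ is bounded and nonempty.

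The cone over $\mathcal C(Q)$ is

$$
\bigcap_{i\in I}\big((\hat Q\cap\{y_i=0\})+(\hat Q\cap\{y_i=\tau\})\big).
$$

It is described by linear equations and $2|I|\le2p$ copies of a formulation of $\hat Q$. Iterate $\ell$ times, set $\tau=1$, and project. □

Let $z_{\text{box}}(c)$ denote the maximum of $c^Tx$ over $[0,1]^n$.

**Theorem 3** *There is a constant $C$ with the following property. Let $K_\ell\ne\emptyset$ and $0<\epsilon\le1/2$. Suppose that (16) holds for all $r\ge2$ and that*

$$
m\ge C(B/\epsilon)^6\big(k(\ell+1)\log(2pk/\epsilon)\big)^7 .
$$

*(a) For every $\mu$, the expected improvements $\mathbb E[z_{K_0}(c)-z_{K_\ell}(c)]$ for $c=\mu+S$ and for $c=\mu+G$ differ by at most $4\epsilon\,\mathbb Ez_{K_0}(G)$.*

*(b) Suppose that $\Sigma$ is the identity and that all $n$ coordinates of $x$ are binary. Suppose also that at least $e^{-\epsilon^2n}2^n$ points of $\{0,1\}^n$ extend to points of $Q$ with $y_I$ integral. Then*

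$$
\mathbb E[z_{\text{box}}(S)-z_{K_\ell}(S)]\le3\epsilon n .
$$

*Proof* By Lemma 5, inequality (20) holds for both $K_0$ and $K_\ell$. Since $K_\ell\subseteq K_0$, this proves (a).

For (b), let $\mathcal X\subseteq K_\ell$ be the set of 0–1 points in the hypothesis. Let $\chi\in\{0,1\}^n$ indicate the positive coordinates of $G$, and let $h(\chi)$ be its Hamming distance to $\mathcal X$. The bounded differences inequality [19] gives

$$
e^{-\epsilon^2n}\le\mathbb P(h=0)\le e^{-2(\mathbb Eh)^2/n},
$$

so $\mathbb Eh\le\epsilon n$. Evaluate the objective $G$ at a point of $\mathcal X$ nearest to $\chi$, chosen as a function of $\chi$. The absolute values of the coordinates of $G$ are independent of $\chi$, and hence

$$
\mathbb Ez_{K_\ell}(G)\ge\frac{n-2\mathbb Eh}{\sqrt{2\pi}}\ge(1-2\epsilon)\frac n{\sqrt{2\pi}} .
$$

By (20), $\mathbb Ez_{K_\ell}(S)\ge(1-4\epsilon)n/\sqrt{2\pi}$. The box has an $(n,1)$-formulation with $n\le p$, so (20) also gives $\mathbb Ez_{\text{box}}(S)\le(1+2\epsilon)n/\sqrt{2\pi}$. Subtracting proves the claim. □

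### 6.2 A convex MINLP on which separable formulations close no gap

Let $n=N^2$, view $x$ as an $N\times N$ matrix, and let $\mathbf 1$ be the all-ones matrix. Take $\sigma$ and $S$ from Example 1 with $m=\lceil N^{9/10}\rceil$, and consider

$$
\begin{aligned}\text{maximize}\quad&\langle S,x\rangle\\ \text{subject to}\quad&\sigma(2x-\mathbf 1)^4\le4N^3,\\ &x\in\{0,1\}^{N\times N}.\end{aligned}\tag{21}
$$

The constraint function is a convex polynomial of degree four. Linearizing its monomials gives an exact mixed-integer linear formulation of polynomial size, so small formulations of (21) do exist.

**Theorem 4** *For each $N$, let $Q$ be a bounded $(p,k)$-system as in Sect. 6.1, chosen independently of $S$, whose binary coordinates include $x$. Suppose that every feasible point of (21) extends to a point of $Q$ with $y_I$ integral, and that $k(\ell+1)\log(2pk)\le n^{1/16}$. Then, in probability as $N\to\infty$,*

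$$
\frac{z_{\text{box}}(S)-z_{\text{NLP}}}{z_{\text{box}}(S)-z_{\text{MINLP}}}\to1,\qquad \frac{z_{\text{box}}(S)-z_{K_\ell}(S)}{z_{\text{box}}(S)-z_{\text{MINLP}}}\to0 .
$$

*Proof* For a uniform sign matrix $Y$, expanding the trace gives $\mathbb E\sigma(Y)^4=2N^3-N^2$. By Markov's inequality, at least half of all 0–1 points are feasible. The feasible set is invariant under $x\mapsto\mathbf 1-x$, so $z_{\text{MINLP}}\ge\bar z:=\langle S,\mathbf 1\rangle/2$.

Since $S$ has rank at most $m$, Hölder's inequality for singular values gives $\langle S,Y\rangle\le m^{1/4}|S|\,\sigma(Y)$ for every matrix $Y$. As $\mathbb E|S|\le N$,

$$
\mathbb E[z_{\text{NLP}}-\bar z]\le m^{1/4}N^{7/4}=o(N^2).
$$

Next, $z_{\text{box}}(S)-\bar z=\frac12\sum_{a,b}|S_{ab}|$. The entries of $S$ are pairwise independent, with variance 1 and mean absolute value at least $1/\sqrt3$. By Chebyshev's inequality, $z_{\text{box}}(S)-\bar z\ge N^2/4$ with probability tending to one. Together with $\bar z\le z_{\text{MINLP}}\le z_{\text{NLP}}$, this proves the first limit. It also shows that the common denominator is at least $N^2/5$ with probability tending to one.

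Finally, apply Theorem 3(b) with $B=1$ and $\epsilon=1/\log N$. Since $p\ge n$, we have $k(\ell+1)\log(2pk/\epsilon)\le2N^{1/8}$. The required number of summands is therefore $O(N^{7/8}\log^6N)$, which is below $m$ for large $N$. Also $e^{-\epsilon^2n}\le1/2$ for large $N$. Hence the nonnegative quantity $z_{\text{box}}(S)-z_{K_\ell}(S)$ has mean at most $3N^2/\log N$, and the second limit follows. □

On (21), then, a solver needs to keep the nonseparable constraint, or to approximate it after seeing the objective. The linearization procedures of [15], applied to the original formulation, do exactly that.

### 6.3 Deterministic scenario sets

Theorem 2 uses only moments of order $O(d)$, so limited independence within each $X_i$ is enough. Sums of vectors with limited independence are also the basis of the generator in [14].

**Theorem 5** *Given $n$, $p$, $k$ and $0<\epsilon\le1/2$, put $d=k\log(2pk/\epsilon)$. One can construct deterministically, in time $\exp(O(\epsilon^{-6}d^8\log2n))$, a list $\Omega$ of rational vectors such that*

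$$
\Big|\frac1{|\Omega|}\sum_{\omega\in\Omega}z_K(\mu+\omega)-\mathbb Ez_K(\mu+G)\Big|\le2\epsilon\,\mathbb Ez_K(G)
$$

*for every $\mu\in\mathbb R^n$ and every nonempty bounded $K\subseteq\mathbb R^n$ with a $(p,k)$-formulation. Here $G$ is standard Gaussian.*

*Proof* Take $C$ from Theorem 2. Let $r_0$ be the least even integer that is at least $\max\{Cd,2\}$, and let $m$ be the least perfect square that is at least $C\epsilon^{-6}d^7$. Take a field of characteristic two with between $n$ and $2n$ elements. Evaluate a uniformly random polynomial of degree less than $r_0$ at $n$ distinct points, and keep one bit of each value. This standard construction (see [1]) gives an $r_0$-wise independent uniform sign vector on a sample space of size at most $(2n)^{r_0}$.

The even moments of its linear forms, up to order $r_0$, are those of independent signs. By (4), condition (16) holds with $B=1$ for $2\le r\le r_0$. Let $\Omega$ list the values of $S$ over the product of $m$ such sample spaces, and apply (20). □

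For a nonempty rational polytope given by $p$ inequalities, solving one linear program for each $\omega\in\Omega$ approximates $\mathbb Ez_K(G)$ within a factor $1\pm2\epsilon$. For fixed $\epsilon$ this takes deterministic quasi-polynomial time. The theorem also applies to linear recourse functions with a standard Gaussian right-hand side and a nonempty bounded dual feasible region $K$. The first-stage decision enters only through $\mu$, so one list serves all decisions.

No list of subexponential length works for all convex sets. The unit ball and $\operatorname{conv}\{\pm\omega/|\omega|\mid 0\neq\omega\in\Omega\}$ have the same optimal value for every $\omega\in\Omega$. Yet the Gaussian expectation is of order $\sqrt n$ for the first set and at most $\sqrt{2\log(2|\Omega|)}$ for the second.

## 7 Conclusion

We have shown that the optimal value over a bounded set with a small separable formulation is asymptotically determined by the first two moments of the objective. The objective must be a sum of independent subexponential vectors with a common covariance, and the number of summands needed is polynomial in the block dimension and the logarithm of the number of blocks. The result passes to lift-and-project closures of low rank. It yields a convex MINLP whose NLP bound cannot be approached by any such formulation fixed in advance, and it yields explicit scenario sets for Gaussian expectations of linear programs.

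Two questions remain open. For fixed $k$, $B$ and $\epsilon$, the number of summands needed lies between the orders $\log p$ and $\log^7p$, and we do not know the true exponent. Also, our arguments do not cover formulations that are built adaptively from the objective.
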